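\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Retrieving optimal predictive densities at a prescribed calibration error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conformal predictive distribution is a step function, and extracting a useful density from it involves a compromise between calibration and noise. With $n-1$ calibration points and $K$ levels, the quantile matching of Tudor, Kurowicka, Negyesi and Zoller keeps the probability integral transform (PIT) within $1/K+1/n$ of uniformity. We show that a taut string reduces this bound to $3/\sqrt{Kn}+4/n$ without increasing the worst-case regret in logarithmic score, and asymptotically to $\pi/\sqrt{24Kn}$. We then prove a matching lower bound for all methods, including randomized ones. If the PIT must be within $\delta$ of uniformity for all exchangeable data, and $n^{-2/3}\ll\delta\ll n^{-1/2}$, the minimax regret is asymptotic to $\pi^2/(48n^2\delta^2)$, whereas quantile matching pays at least about $1/(2n\delta)$. The lower bound extends to every convex loss of the density ratio. Among deterministic methods that are monotone in the calibration scores, the taut string is exactly minimax for every $n$ and every $\delta\ge1/n$.
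\end{abstract}

\section{Introduction}
A probabilistic forecast is judged by its calibration and by its accuracy \citep{gneiting}. Calibration is commonly measured by the distance between the law of the probability integral transform (PIT) and the uniform law. For a forecast that has a density, the standard measure of accuracy is the logarithmic score.

Conformal predictive distributions \citep{lspm,splitcpd} have an exactly uniform PIT for exchangeable data, and they can be used to recalibrate any base forecaster \citep{calibrators}. Extensions to stronger notions of calibration are given by \citet{allen}. A conformal predictive distribution is a step function, so it has no density. One can obtain a density by interpolation \citep{kuleshov}, and \citet{marx} bound the PIT deviation of every interpolant that stays near the conformal levels. \citet{wang} use Gaussian smoothing instead. At the population level, the best gain in logarithmic score from recalibration is the divergence of the PIT from uniformity; see, e.g., \citet{wu}. In finite samples recalibration can also hurt, because it passes the noise of the calibration set into the density.

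\citet{tudor} control this noise by \emph{quantile matching}, which retains only the conformal quantiles at $K$ evenly spaced levels. With $N=n-1$ calibration points, their main result (Theorem~6) is
\begin{equation}\label{eq:source}
\sup_{u}\bigl|\prob(\mathrm{PIT}\le u)-u\bigr|\le\frac1K+\frac1n .
\end{equation}
They also smooth the result with the widest kernel that satisfies a fidelity constraint. The right side of \eqref{eq:source} can be lowered by raising $K$, but the noise in the density then costs about $K/(2n)$ in logarithmic score. A meaningful improvement of \eqref{eq:source} must therefore lower the PIT deviation without raising this cost.

In this article we find how far that can be done. We keep all conformal quantiles, allow each level to move by a small tolerance, and choose the levels that distort the base forecast least. The solution is a taut string, a classical object in density estimation \citep{dk04}. To prove optimality we must also deal with methods that do not stay near the conformal distribution, since a randomized forecast can be calibrated on average while every realization is far from it. We do so by testing calibration against a function that depends stably on the data.

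We obtain the following results.
\begin{itemize}
\item \emph{Taut quantile matching} is deterministic and has PIT deviation at most $\delta$. Its regret in logarithmic score is at most $3/(2(n\delta-4)^2)$, whether or not the base forecaster is correct (Theorem~\ref{thm:finite}). It also competes with every recalibration of bounded variation (Theorem~\ref{thm:oracle}).
\item At no greater worst-case regret than quantile matching, the bound \eqref{eq:source} improves to
\[
\min\Bigl\{\frac1K+\frac1n,\ \frac{3}{\sqrt{Kn}}+\frac4n\Bigr\},
\]
and asymptotically to $\pi/\sqrt{24Kn}$ (Theorem~\ref{thm:limit} and Corollary~\ref{cor:compare}).
\item For $n^{-2/3}\ll\delta\ll n^{-1/2}$, no method does asymptotically better. The minimax regret is asymptotic to $\pi^2/(48n^2\delta^2)$, and the least total variation error at a correct base forecaster is asymptotic to $1/(4n\delta)$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).
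\item Among monotone deterministic methods, optimality is exact for all $n$ and $\delta\ge1/n$ (Theorem~\ref{thm:monotone}). For general methods, the exponent $2/3$ in Theorem~\ref{thm:lower} cannot be improved (Proposition~\ref{prop:shift}).
\end{itemize}

Section~\ref{sec:systems} defines calibration and regret, and Section~\ref{sec:strings} collects the facts on taut strings that we need. Section~\ref{sec:tqm} presents the method, its guarantees and its relation to quantile matching. Section~\ref{sec:optimal} contains the lower bounds, and Section~\ref{sec:numbers} evaluates the guarantees numerically. Two technical proofs are deferred to the appendix.

\section{Predictive density systems}\label{sec:systems}
We work in the split setting and regard the training set as fixed. It has produced a \emph{base forecaster}: a conditional density $f_0(y\mid x)>0$ on $\R$, with distribution function $F_0(y\mid x)$. The calibration points are $Z_i=(X_i,Y_i)$, $i=1,\dots,N$, with $N\ge2$, and the test point is $Z_n$, where $n=N+1$. The \emph{scores} are $U_i=F_0(Y_i\mid X_i)$. We assume that they are almost surely distinct, and write
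\[
0=t_0<t_1<\dots<t_N<t_n=1
\]
for the ordered calibration scores together with the two endpoints. If only a point predictor $\hat y$ is available, one can take $F_0(y\mid x)=\Phi(y-\hat y(x))$ for any distribution function $\Phi$ with positive density. The points $F_0^{-1}(t_i\mid X_n)$, $1\le i\le N$, are then the conformal atoms of \citet{tudor}.

\begin{definition}[Calibrated system]
A \emph{predictive density system} is a jointly measurable rule that maps $Z_1,\dots,Z_N$, $X_n$ and an independent random seed to a probability density $q$ on $\R$, with distribution function $Q$. It is \emph{$\delta$-calibrated} if
\[
\sup_{u\in[0,1]}\bigl|\prob(Q(Y_n)\le u)-u\bigr|\le\delta
\]
for every exchangeable sequence $Z_1,\dots,Z_n$ with almost surely distinct scores.
\end{definition}

The output of any system can be written as
\begin{equation}\label{eq:scorescale}
Q(y)=G\bigl(F_0(y\mid X_n)\bigr),\qquad q(y)=g\bigl(F_0(y\mid X_n)\bigr)f_0(y\mid X_n),
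\end{equation}
where $g$ is a random probability density on $[0,1]$ with distribution function $G$. The PIT is $G(U_n)$.

\begin{definition}[Regret]
Let $Z_1,\dots,Z_n$ be independent with a common law $P$ under which the score has a continuous distribution. The \emph{regret} and the \emph{worst-case regret} of a system are
\[
R_P(q)=\E\log\frac{f_0(Y_n\mid X_n)}{q(Y_n)}=-\E\log g(U_n),\qquad R(q)=\sup_PR_P(q).
\]
An undefined expectation is counted as $+\infty$.
\end{definition}

Fix a law $P_0$ under which $f_0$ is the true conditional density. Under $P_0$ the scores are independent, uniform and independent of the features. In particular $U_n$ is independent of $g$, so $\E g(U_n)=1$ and
\begin{equation}\label{eq:null}
R_{P_0}(q)=\E\int_0^1\Lambda(g(u))\,du,\qquad \Lambda(s):=s-1-\log s .
\end{equation}
This is the expected Kullback--Leibler error of $q$. Likewise, $\frac12\E|g(U_n)-1|$ is its expected total variation error.

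\begin{definition}[Faithful function]
A continuous function $G$ on $[0,1]$ is \emph{$\eps$-faithful} if $G(0)=0$, $G(1)=1$ and $|G(t_i)-i/n|\le\eps$ for $i=1,\dots,N$.
\end{definition}

The following sufficient condition for calibration is Theorem~1 of \citet{marx}, stated for exchangeable data. Theorem~5 of \citet{tudor} is of the same kind.

\begin{lemma}\label{lem:band}
A system whose output $G$ is always $\eps$-faithful is $(\eps+1/n)$-calibrated.
\end{lemma}
\begin{proof}
The rank $J$ of $U_n$ among all $n$ scores is uniform on $\{1,\dots,n\}$. Since $t_{J-1}<U_n<t_J$, we have $(J-1)/n-\eps\le G(U_n)\le J/n+\eps$. For an independent $\tau\sim\mathrm{Unif}[0,1]$, the variable $(J-\tau)/n$ is uniform and lies within $\eps+1/n$ of $G(U_n)$.
\end{proof}

From now on $\delta\ge1/n$, and we write
\[
\eps=\delta-1/n,\qquad r=n\delta .
\]
The total variation of a function $\psi$ on $[0,1]$ is denoted by $V(\psi)$.

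\section{Taut strings}\label{sec:strings}
We select a faithful function through the following problem.

\begin{problem}[Least-energy levels]\label{prob:string}
Minimize $\sum_{i=1}^n(\alpha_i-\alpha_{i-1})^2/(t_i-t_{i-1})$ subject to $\alpha_0=0$, $\alpha_n=1$ and $|\alpha_i-i/n|\le\eps$ for $i=1,\dots,N$.
\end{problem}

The solution is unique by strict convexity. The \emph{taut string} $\hat G$ is the linear interpolant of the optimal points $(t_i,\alpha_i)$. Its derivative $\hat g$ takes a constant value $g_i$ on $(t_{i-1},t_i]$. The next lemma is classical \citep[see][]{dk01,ls15}; we prove it in the form that we use.

\begin{lemma}\label{lem:string}
\begin{enumerate}
\item[(a)] If $g_{i+1}>g_i$ then $\alpha_i=i/n+\eps$, and if $g_{i+1}<g_i$ then $\alpha_i=i/n-\eps$. Hence $(g_{i+1}-g_i)(G(t_i)-\hat G(t_i))\le0$ for every $\eps$-faithful $G$ and $1\le i\le N$.
\item[(b)] Put $\eps_{jk}=0$ if $(j,k)=(0,n)$, and $\eps_{jk}=\eps$ otherwise. For each $i$ there are $j<i\le k$ and $j'<i\le k'$ such that
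\[
g_i(t_k-t_j)\ge\frac{k-j}{n}+\eps_{jk},\qquad g_i(t_{k'}-t_{j'})\le\frac{k'-j'}{n}-\eps_{j'k'} .
\]
In particular $\hat g\ge1/n$, so $\hat g$ is a probability density.
\item[(c)] If $\varphi:\R\to(-\infty,\infty]$ is convex and finite on $(0,\infty)$, then $\int_0^1\varphi(\hat g)\le\int_0^1\varphi(G')$ for every absolutely continuous $\eps$-faithful $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
The derivative of the objective in $\alpha_i$ is $2(g_i-g_{i+1})$, which gives (a).

For (b), let $\{j+1,\dots,k\}$ be the maximal run of indices containing $i$ on which $g_l\le g_i$. By (a), $\alpha_j=j/n-\eps$ unless $j=0$, and $\alpha_k=k/n+\eps$ unless $k=n$. Thus $g_i(t_k-t_j)\ge\alpha_k-\alpha_j\ge(k-j)/n+\eps_{jk}$. The maximal run on which $g_l\ge g_i$ gives the other inequality.

For (c), put $D=G-\hat G$. Convexity, summation by parts and (a) give
\[
\int_0^1\bigl(\varphi(G')-\varphi(\hat g)\bigr)\ge\int_0^1\varphi'_+(\hat g)\,dD=\sum_{i=1}^N\bigl(\varphi'_+(g_i)-\varphi'_+(g_{i+1})\bigr)D(t_i)\ge0.\qedhere
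\]
\end{proof}

The limiting slope of the string is described by the convex function
\[
m(a)=a\coth(2a),\qquad m(0)=\tfrac12 .
\]
Let $\zeta$ have distribution function $(1+m')/2$, that is, density $2(2a\coth2a-1)/\sinh^2(2a)$. This law is symmetric with exponential tails. The functions $\E|\zeta-a|$ and $m(a)$ have the same derivative, and both equal $|a|+o(1)$ at infinity. Therefore
\begin{equation}\label{eq:zeta}
\E|\zeta-a|=m(a),\qquad \E\zeta^2=\int_\R\bigl(m(a)-|a|\bigr)\,da=\int_0^\infty\frac{4a\,da}{e^{4a}-1}=\frac{\pi^2}{24}.
\end{equation}
This law and the constant $\pi^2/24$ were found by \citet{lp24} for the taut string around a Wiener process. The function $m$ is the growth rate of the truncated variation of Brownian motion with drift \citep{lm13}. We need a version for random walks, which we state through the play operator \citep[see][]{gl13}.

\begin{lemma}\label{lem:play}
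Let $W_1,\dots,W_M\in\R$ and $\beta>0$. Put $e_0=0$, let $e_i$ be the point of $[-\beta,\beta]$ nearest to $e_{i-1}+W_i$, and set $d_i=e_{i-1}+W_i-e_i$ and $T_\beta=\sum_{i=1}^M|d_i|$.
\begin{enumerate}
\item[(a)] There is $\phi\in[-1,1]^{M+1}$ with $\sum_{i=1}^M\phi_iW_i-\beta\sum_{i=1}^M|\phi_{i+1}-\phi_i|=T_\beta$.
\item[(b)] The minimum of $\sum_{i=1}^M|W_i-(e'_i-e'_{i-1})|$ over sequences with $e'_0=e'_M=0$ and $|e'_i|\le\beta$ lies in $[T_\beta,T_\beta+\beta]$.
\item[(c)] Fix $a\in\R$. Consider a sequence of such problems in which the $W_i$ are independent and identically distributed, and, for some $v\to0$ with $Mv\to\infty$,
\[
\E(W_1/\beta)=-av+o(v),\qquad\E(W_1/\beta)^2=v+o(v),\qquad\E|W_1/\beta|^3=o(v).
\]
Then $\E T_\beta=\beta Mv\,(m(a)+o(1))$.
\end{enumerate}
\end{lemma}
See Appendix~\ref{app} for the proof.

\section{Taut quantile matching: densities at a given tolerance}\label{sec:tqm}
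Three earlier constructions are close to ours. \citet{dk04} use the taut string around the empirical distribution function to find densities with few modes. \citet{marx} allow any faithful interpolant and compare several of them empirically. \citet{tudor} optimize under a fidelity constraint, over the bandwidth of a kernel. We optimize over all faithful functions, on the scale of the scores, and the tolerance is set by the required calibration error. The resulting system, \emph{taut quantile matching}, is given in Algorithm~\ref{alg}. The string is computed once for all test points, in linear time after sorting \citep{dk01}.

\begin{algorithm}[ht]
\caption{Split Taut Quantile Matching}\label{alg}
\begin{algorithmic}[0]
\State \textbf{Input:} Base forecaster $f_0$, calibration data $(x_i,y_i)_{i=1}^N$, test feature $x$, tolerance $\delta\ge1/n$.
\State Sort the scores $F_0(y_i\mid x_i)$ into $t_1<\dots<t_N$.
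\State Solve Problem~\ref{prob:string} with $\eps=\delta-1/n$ to obtain $\hat g$.
\State \textbf{Output:} The density $\hat q_\delta(y)=\hat g(F_0(y\mid x))\,f_0(y\mid x)$.
\end{algorithmic}
\end{algorithm}

Write $\rho_n(\delta)=R_{P_0}(\hat q_\delta)$. This number depends only on $n$ and $\delta$, and it is finite because $\hat g\ge1/n$.

\begin{theorem}\label{thm:finite}
Taut quantile matching is $\delta$-calibrated, and its worst-case regret is $R(\hat q_\delta)=\rho_n(\delta)$. If $n\delta>4$, then
\begin{equation}\label{eq:finite}
\rho_n(\delta)\le\frac{3}{2(n\delta-4)^2}.
\end{equation}
\end{theorem}
\begin{proof}
Calibration follows from Lemmas~\ref{lem:band} and~\ref{lem:string}(b). The rest takes three steps.

\smallskip\noindent\emph{Step 1: $P_0$ is least favourable.}
Fix $P$, and let $F$ be the distribution function of the score. The variables $F(U_1),\dots,F(U_N)$ are independent and uniform. Let $\tilde G$ be their taut string, with derivative $\tilde g$. Then $G^\circ=\tilde G\circ F$ is $\eps$-faithful for the original scores, and $dG^\circ=(\tilde g\circ F)\,dF$. Put $D=G^\circ-\hat G$. Both functions are non-decreasing and $\eps$-faithful, so $|D|\le2\eps+1/n\le2\delta$.

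Let $w$ be a fixed right-continuous probability density on $[0,1]$ of bounded variation. Integration by parts on each $(t_{i-1},t_i]$ gives
\[
\int\frac{w}{\hat g}\,dG^\circ-1=\int\frac{w}{\hat g}\,dD=\sum_{i=1}^Nw(t_i)D(t_i)\Bigl(\frac1{g_i}-\frac1{g_{i+1}}\Bigr)-\int_{(0,1]}\frac{D}{\hat g}\,dw\le2\delta\int_{(0,1]}\frac{|dw|}{\hat g},
\]
since each term of the sum is non-positive by Lemma~\ref{lem:string}(a). For $w\equiv1$ this is the familiar inequality for a reverse information projection \citep{li}. By $\log s\le s-1$,
\[
\int\log\frac{w}{\hat g}\,dF=\int\log\frac{w\cdot(\tilde g\circ F)}{\hat g}\,dF-\int_0^1\log\tilde g\le\int\frac{w}{\hat g}\,dG^\circ-1-\int_0^1\log\tilde g .
\]
Taking expectations, we obtain
\begin{equation}\label{eq:comparison}
\E\log\frac{w(U_n)}{\hat g(U_n)}\le\rho_n(\delta)+2\delta\int_{(0,1]}\E\Bigl[\frac1{\hat g(u)}\Bigr]\,|dw|(u).
\end{equation}
The choice $w\equiv1$ gives $R_P(\hat q_\delta)\le\rho_n(\delta)$.

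\smallskip\noindent\emph{Step 2: exponential spacings.}
Work under $P_0$. Write $t_i=S_i/S_n$, where $S_i=\xi_1+\dots+\xi_i$ and the $\xi_i$ are independent standard exponentials, independent of $U_n$. Put $\bar\xi=S_n/n$ and
\[
s_i=g_i/\bar\xi=n(\alpha_i-\alpha_{i-1})/\xi_i .
\]
Let $I$ be the index with $U_n\in(t_{I-1},t_I]$, so that $\hat g(U_n)=s_I\bar\xi$.

Define $d\prob^*=\bar\xi\,d\prob$. Since $\bar\xi$ is independent of $(t_1,\dots,t_N,U_n)$, the law of $\hat g(U_n)$ is the same under $\prob^*$ and $\prob$. Moreover, $\prob^*(I=i,\ \xi\in B)=\E[\xi_i\mathbf 1_{\{\xi\in B\}}]/n$. Thus, under $\prob^*$ and given $I=i$, the $\xi_l$ are independent, $\xi_i$ is distributed as a sum $\xi'+\xi''$ of two independent standard exponentials, and the others are standard exponential.

We have $\E^*(1/\bar\xi)=1$, and $\E^*s_I=1$ because $\sum_i\xi_is_i=n$. Hence
\begin{equation}\label{eq:rho}
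\rho_n(\delta)=\E^*\Lambda(s_I)-\E^*\Lambda(1/\bar\xi),\qquad \E^*\Lambda(1/\bar\xi)=\E[\bar\xi\log\bar\xi]\le\operatorname{Var}\bar\xi=\frac1n .
\end{equation}

\smallskip\noindent\emph{Step 3: tails of the slope.}
Let $r>4$, let $\Gamma$ be a sum of two independent standard exponentials, and put
\[
\sigma_+=\tfrac12\bigl(1+e^{\Gamma/r}\bigr),\qquad\sigma_-=e^{-\Gamma/(2(r-2))}.
\]
Suppose that $s_I>s>1$. By Lemma~\ref{lem:string}(b), either $1/\bar\xi>s$, or there are $j<I\le k$ with
\[
(k-j+1)-s(S_k-S_j)\ge n\eps+1=r .
\]
Given $I$, the left side is the sum of the positions of two independent random walks with increments distributed as $1-s\xi$, where $\xi$ is standard exponential. One walk uses $\xi',\xi_{I-1},\xi_{I-2},\dots$ and the other uses $\xi'',\xi_{I+1},\xi_{I+2},\dots$.

Take $\theta=\log(2s-1)$. Then $(e^\theta-1)/\theta\le(1+e^\theta)/2=s$, so $\E e^{\theta(1-s\xi)}=e^\theta/(1+s\theta)\le1$. By the maximal inequality for non-negative supermartingales, the maximum of each walk exceeds $x\ge0$ with probability at most $e^{-\theta x}$. The sum of the two maxima is therefore stochastically dominated by $\Gamma/\theta$, and
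\[
\prob^*(s_I>s)\le\prob^*(1/\bar\xi>s)+\prob(\Gamma\ge r\theta)=\prob^*(1/\bar\xi>s)+\prob(\sigma_+>s).
\]

Suppose now that $s_I<s<1$. Either $1/\bar\xi<s$, or $s(S_k-S_j)-(k-j+1)\ge r-2$ for some $j<I\le k$. Take $\theta=-2\log s$. Then $(1-e^{-\theta})/\theta\ge e^{-\theta/2}=s$, so $s\theta<1$ and $\E e^{\theta(s\xi-1)}=e^{-\theta}/(1-s\theta)\le1$. The same argument gives
\[
\prob^*(s_I<s)\le\prob^*(1/\bar\xi<s)+\prob(\sigma_-<s).
\]
Since $\Lambda$ decreases on $(0,1]$ and increases on $[1,\infty)$, for all $z>0$ we have
\begin{equation}\label{eq:tails}
\prob^*(\Lambda(s_I)>z)\le\prob^*(\Lambda(1/\bar\xi)>z)+\prob(\Lambda(\sigma_+)>z)+\prob(\Lambda(\sigma_-)>z).
\end{equation}
Integrating over $z$ and using \eqref{eq:rho} gives $\rho_n(\delta)\le\E\Lambda(\sigma_+)+\E\Lambda(\sigma_-)$. Now $\Lambda(s)\le(s-1)^2/2$ for $s\ge1$, and $\Lambda(s)\le(\log s)^2/2$ for $s\le1$. Hence
\begin{equation}\label{eq:sigma}
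\Lambda(\sigma_+)\le\frac{\Gamma^2e^{2\Gamma/r}}{8r^2},\qquad\Lambda(\sigma_-)\le\frac{\Gamma^2}{8(r-2)^2}.
\end{equation}
As $\E[\Gamma^2e^{x\Gamma}]=6/(1-x)^4$ for $x<1$, the right sides have expectations $3r^2/(4(r-2)^4)$ and $3/(4(r-2)^2)$. Each is at most $3/(4(r-4)^2)$, which proves \eqref{eq:finite}.
\end{proof}

Theorem~\ref{thm:finite} says that the method loses little to the base forecaster. When the base forecaster is miscalibrated, the method also learns the correction.

\begin{theorem}\label{thm:oracle}
Let the data be independent and identically distributed, and let the score have a density $p\ge p_{\min}>0$ on $[0,1]$. For every right-continuous probability density $w$ on $[0,1]$,
\[
\E\log\frac{w(U_n)}{\hat g(U_n)}\le\rho_n(\delta)+\frac{12\,\delta\,V(w)}{p_{\min}} .
\]
In particular, if $V(p)<\infty$ and $\delta=n^{-2/3}$, then $\E\,\mathrm{KL}(p\,\|\,\hat g)=O(n^{-2/3})$.
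\end{theorem}
\begin{proof}
By \eqref{eq:comparison}, it suffices to show that $\E[1/\hat g(u)]\le6/p_{\min}$ for each fixed $u\in(0,1]$. Let $u\in(t_{i-1},t_i]$. Lemma~\ref{lem:string}(b) gives $j<i\le k$ with
\[
\frac{p_{\min}}{\hat g(u)}\le\frac{n(F(t_k)-F(t_j))}{k-j}\le\frac{n(F(t_k)-F(u))}{k-i+1}+\frac{n(F(u)-F(t_j))}{i-j}.
\]
Let $B_1<\dots<B_N$ be the ordered values of the independent uniform variables $F(U_l)-F(u)$ modulo~$1$, and put $B_n=1$. Then $F(t_k)-F(u)\le B_{k-i+1}$, so the first term on the right is at most $\max_lnB_l/l$. The sequence $nB_l/l$ consists of averages of exchangeable spacings, so it is a reverse martingale. Doob's inequality gives $\E\max_lnB_l/l\le2\|nB_1\|_2\le2\sqrt2$. The second term is symmetric, and $4\sqrt2<6$. For the last claim take $w=p$ and use \eqref{eq:finite}.
\end{proof}

We next determine the exact constants.

\begin{theorem}\label{thm:limit}
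Suppose that $n\delta\to\infty$ and $\sqrt n\,\delta\to0$. Under $P_0$, the variable $\hat\zeta_n=n\delta(\hat g(U_n)-1)$ converges in distribution to $\zeta$, and $\E|\hat\zeta_n-a|\to m(a)$ for every $a\in\R$. Moreover,
\[
\rho_n(\delta)\sim\frac{\pi^2}{48\,n^2\delta^2}.
\]
\end{theorem}
\begin{proof}
We keep the notation of the proof of Theorem~\ref{thm:finite}. The hypotheses say that $r\to\infty$ and $r^2/n\to0$. Fix $a$, and put $c=1+a/r$, $W_i=1-c\xi_i$ and $\beta=n\eps=r-1$. The substitution $e'_i=i-n\alpha_i$ maps the feasible levels of Problem~\ref{prob:string} onto the sequences in Lemma~\ref{lem:play}(b), and
\[
W_i-(e'_i-e'_{i-1})=\xi_i(s_i-c)=n(t_i-t_{i-1})(g_i-c\bar\xi).
\]
By Lemma~\ref{lem:string}(c) with $\varphi(s)=|s-c\bar\xi|$, the taut string attains the minimum in Lemma~\ref{lem:play}(b). Lemma~\ref{lem:play}(c) applies with $M=n$ and $v=r^{-2}$, so
\[
\E^*|r(s_I-1)-a|=\frac rn\,\E\sum_{i=1}^n\xi_i|s_i-c|=\frac rn\bigl(\E T_\beta+O(r)\bigr)\longrightarrow m(a).
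\]
Also $r\,\E^*|\hat g(U_n)-s_I|=r\,\E|\bar\xi-1|\le r/\sqrt n\to0$. Hence $\E|\hat\zeta_n-a|\to m(a)$. Pointwise convergence of convex functions to a differentiable limit implies convergence of their right derivatives. Thus $2\prob(\hat\zeta_n\le a)-1\to m'(a)$, which is the convergence in distribution.

It follows that $r^2\Lambda(s_I)$ converges in distribution to $\zeta^2/2$ under $\prob^*$. This sequence is uniformly integrable by \eqref{eq:tails}: the variables $r^2\Lambda(\sigma_\pm)$ are eventually bounded in $L^2$ by \eqref{eq:sigma}, and $r^2\Lambda(1/\bar\xi)\to0$ in $L^1(\prob^*)$ by \eqref{eq:rho}. Now \eqref{eq:rho} and \eqref{eq:zeta} give $r^2\rho_n(\delta)\to\E\zeta^2/2=\pi^2/48$.
\end{proof}

\subsection*{Relation with quantile matching}
To compare the two methods, we run both on the same scores. For $2\le K\le N$, quantile matching assigns the level $j/K$ to $t_{k_j}$, where $k_j=\lceil nj/K\rceil$. Its finite-difference density, with the two outer cells ending at $0$ and $1$, is the derivative of the linear interpolant $G^{QM}$ of the points $(t_{k_j},j/K)$, $j=0,\dots,K$. Let $q^{QM}_K$ be the corresponding system \eqref{eq:scorescale}.

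\begin{proposition}\label{prop:qm}
The function $G^{QM}$ is $(1/K)$-faithful, so $q^{QM}_K$ satisfies \eqref{eq:source}. This system is not $\delta$-calibrated for any $\delta<1/K$. Moreover, $R_{P_0}(q^{QM}_K)\ge K/(6n)$, and $R_{P_0}(q^{QM}_K)\sim K/(2n)$ if $K\to\infty$ and $K=o(n)$.
\end{proposition}
\begin{proof}
If $k_{j-1}\le i<k_j$, both $i/n$ and $G^{QM}(t_i)$ lie in $[(j-1)/K,j/K]$. This gives faithfulness. If the scores are independent and uniform on $[\frac12,\frac12+\eta]$, the PIT is always at least $1/(K(1+2\eta))$. Letting $\eta\to0$ gives the second claim.

Put $\ell_j=k_j-k_{j-1}\ge1$. Under $P_0$ the cell length $L_j=t_{k_j}-t_{k_{j-1}}$ has law $\mathrm{Beta}(\ell_j,n-\ell_j)$. Hence $\E[L_j\log L_j]=(\ell_j/n)(H_{\ell_j}-H_n)$, where $H_\ell$ is the harmonic number. Write $H_\ell=\log\ell+\gamma_0+\theta_\ell/\ell$, where $\gamma_0$ is Euler's constant and $\frac12-\frac1{12\ell}\le\theta_\ell\le\frac12$. Then
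\[
R_{P_0}(q^{QM}_K)=\sum_{j=1}^K\E[L_j\log(KL_j)]=\sum_{j=1}^K\frac{\ell_j}n\log\frac{K\ell_j}n+\frac1n\Bigl(\sum_{j=1}^K\theta_{\ell_j}-\theta_n\Bigr).
\]
The first sum on the right is a Kullback--Leibler divergence. It lies between $0$ and $K\sum_j(\ell_j/n-1/K)^2\le K^2/n^2$. The last term is at least $(5K/12-1/2)/n\ge K/(6n)$, and it is asymptotic to $K/(2n)$ in the stated regime.
\end{proof}

\begin{corollary}\label{cor:compare}
For $2\le K\le N$, let
\[
\delta_K=\min\Bigl\{\frac1K+\frac1n,\ \frac3{\sqrt{Kn}}+\frac4n\Bigr\}.
\]
Then $\hat q_{\delta_K}$ is $\delta_K$-calibrated and $R(\hat q_{\delta_K})\le R_{P_0}(q^{QM}_K)\le R(q^{QM}_K)$. If $K\to\infty$, $K=o(n)$ and $\delta=\pi/\sqrt{24Kn}$, then $R(\hat q_\delta)\sim R_{P_0}(q^{QM}_K)$.
\end{corollary}
\begin{proof}
Since $G^{QM}$ is $(1/K)$-faithful, Lemma~\ref{lem:string}(c) and \eqref{eq:null} give $\rho_n(1/K+1/n)\le R_{P_0}(q^{QM}_K)$. At $\delta=3/\sqrt{Kn}+4/n$, the bound \eqref{eq:finite} equals $K/(6n)$. The remaining claims follow from Theorems~\ref{thm:finite} and~\ref{thm:limit} and Proposition~\ref{prop:qm}.
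\end{proof}

\begin{remark}
Corollary~\ref{cor:compare} compares worst-case regrets, and does not order the two methods under every data law. Theorem~\ref{thm:oracle} gives a second comparison. To estimate score densities at the rate $n^{-2/3}$, quantile matching needs $K=O(n^{1/3})$, already for $p\equiv1$. Its worst-case PIT deviation is then at least of order $n^{-1/3}$. The taut string reaches this rate with deviation $n^{-2/3}$.
\end{remark}

\section{Optimality of taut quantile matching}\label{sec:optimal}
Lemma~\ref{lem:string}(c) compares the string with faithful functions only, and a calibrated system need not be faithful. The next theorem covers all systems. They may use randomization, the order of the data and the features.

\begin{theorem}\label{thm:lower}
Suppose that $n^{2/3}\delta\to\infty$ and $n^{1/2}\delta\to0$. For any sequence of $\delta$-calibrated systems, let
\[
\zeta_n=n\delta\Bigl(\frac{q(Y_n)}{f_0(Y_n\mid X_n)}-1\Bigr).
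\]
Then, under $P_0$,
\begin{equation}\label{eq:convex}
\liminf_{n\to\infty}\E\varphi(\zeta_n)\ge\E\varphi(\zeta)\quad\text{for every convex }\varphi:\R\to\R,
\end{equation}
and $\liminf_n(n\delta)^2R_{P_0}(q)\ge\pi^2/48$.
\end{theorem}

\subsection*{Stable test functions}
Calibration under exchangeability persists after conditioning on the unordered set of all $n$ scores. We may therefore test the PIT against a function chosen from that set. This function depends on the test score, and we need the dependence to be weak.

\begin{definition}[Stable test]
An \emph{$L$-stable test} is a family of Lipschitz functions $\psi_\bu:[0,1]\to[-1,1]$, indexed by $\bu\in[0,1]^n$ and invariant under permutations of $\bu$, such that $\|\psi_\bu-\psi_{\bu'}\|_\infty\le L|u_i-u'_i|$ whenever $\bu$ and $\bu'$ differ only in coordinate $i$.
\end{definition}

Write $\bU=(U_1,\dots,U_n)$ and, for $c>0$,
\[
\cD_c(\psi;\bu)=\frac1n\sum_{i=1}^n\psi(u_i)-c\int_0^1\psi-c\,\delta\,V(\psi).
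\]

\begin{lemma}\label{lem:test}
Under $P_0$, every $\delta$-calibrated system and every $L$-stable test satisfy
\[
(1+cL)\,\E|g(U_n)-c|\ge\E\,\cD_c(\psi_\bU;\bU).
\]
\end{lemma}
\begin{proof}
Put $\Delta=\E|g(U_n)-c|=\E\|g-c\|_1$, and let $\mathcal B$ be the $\sigma$-field generated by the unordered scores $\{U_1,\dots,U_n\}$. Conditionally on any event of $\mathcal B$ with positive probability, the data are exchangeable with distinct scores. Hence, almost surely, $|\prob(G(U_n)\le u\mid\mathcal B)-u|\le\delta$ for all rational $u$, and so for all $u\in[0,1]$. The function $\psi_\bU$ is $\mathcal B$-measurable, so integration by parts gives
\begin{equation}\label{eq:t1}
\E\,\psi_\bU(G(U_n))\le\E\Bigl[\int_0^1\psi_\bU+\delta V(\psi_\bU)\Bigr].
\end{equation}

Define $\Psi(u)=\psi_{(U_1,\dots,U_N,u)}(u)$. The pair $(\Psi,g)$ is independent of the uniform variable $U_n$, and $\int_0^1\Psi=\int_0^1\Psi(G(u))g(u)\,du$. Therefore
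\begin{equation}\label{eq:t2}
\E\Psi(U_n)-c\,\E\Psi(G(U_n))=\E\int_0^1\Psi(G(u))\,(g(u)-c)\,du\le\Delta .
\end{equation}
By symmetry, $\E\Psi(U_n)=\E\,n^{-1}\sum_i\psi_\bU(U_i)$.

Finally, $|1-c|\le\|g-c\|_1$, so $|G(u)-u|\le\frac12\|g-1\|_1\le\|g-c\|_1$ for all $u$. Moving the last coordinate of $\bU$ from $U_n$ to $G(U_n)$ and using stability, we get
\begin{equation}\label{eq:t3}
\E\Psi(G(U_n))\le\E\,\psi_\bU(G(U_n))+L\,\E|G(U_n)-U_n|\le\E\,\psi_\bU(G(U_n))+L\Delta .
\end{equation}
Substituting \eqref{eq:t3} and then \eqref{eq:t1} into \eqref{eq:t2} proves the lemma.
\end{proof}

\begin{proposition}[Existence of sharp stable tests]\label{prop:test}
Let $\delta$ be as in Theorem~\ref{thm:lower}, fix $a\in\R$, and put $c=1+a/r$. There are $L_n$-stable tests with $L_n\to0$ such that, under $P_0$,
\[
\E\,\cD_c(\psi_\bU;\bU)\ge\frac{m(a)-o(1)}{r}.
\]
\end{proposition}
The tests are constructed in Appendix~\ref{app}. They maximize $\cD_c$ over piecewise linear functions with a small quadratic penalty. The penalty gives stability by the strong convexity argument of \citet{be02}.

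\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $\zeta_n=r(g(U_n)-1)$. Lemma~\ref{lem:test} and Proposition~\ref{prop:test} give
\begin{equation}\label{eq:abs}
\liminf_n\E|\zeta_n-a|\ge m(a)=\E|\zeta-a|\qquad\text{for all }a\in\R .
\end{equation}
A convex $\varphi$, with second derivative measure $\varphi''$, satisfies
\[
\varphi(z)=\varphi(0)+\varphi'_+(0)z+\int_{(0,\infty)}(z-a)_+\,\varphi''(da)+\int_{(-\infty,0]}(a-z)_+\,\varphi''(da).
\]
Since $\E\zeta_n=0$, it follows that
\[
\E\varphi(\zeta_n)=\varphi(0)+\frac12\int_\R\bigl(\E|\zeta_n-a|-|a|\bigr)\,\varphi''(da),
\]
and the same identity holds for $\zeta$. The integrand is non-negative, so \eqref{eq:abs} and Fatou's lemma give \eqref{eq:convex}. The same representation of $z\mapsto r^2\Lambda(1+z/r)$ on $[-r,\infty)$, with value $+\infty$ at $-r$, yields
\[
r^2R_{P_0}(q)=\frac12\int_{-r}^\infty\frac{\E|\zeta_n-a|-|a|}{(1+a/r)^2}\,da .
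\]
By Fatou's lemma and \eqref{eq:zeta}, its lower limit is at least $\pi^2/48$.
\end{proof}

\begin{corollary}\label{cor:minimax}
Suppose that $n^{2/3}\delta\to\infty$ and $n^{1/2}\delta\to0$. With infima over all $\delta$-calibrated systems,
\[
\inf_qR(q)\sim\frac{\pi^2}{48\,n^2\delta^2},\qquad\inf_q\E_{P_0}\mathrm{TV}\bigl(q,f_0(\cdot\mid X_n)\bigr)\sim\frac1{4n\delta},
\]
and taut quantile matching attains both asymptotically. If $K\to\infty$ and $K=o(n^{1/3})$, then any $\delta'$-calibrated systems with $R_{P_0}(q)\le(1+o(1))R_{P_0}(q^{QM}_K)$ have $\delta'\ge(1-o(1))\,\pi/\sqrt{24Kn}$.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorems~\ref{thm:finite} and~\ref{thm:limit}, and the lower bounds from Theorem~\ref{thm:lower}. For total variation we use $m(0)=\frac12$. For the last claim, suppose that $\delta'\le\delta:=\theta\pi/\sqrt{24Kn}$ along a subsequence, with $0<\theta<1$. The systems are then $\delta$-calibrated, and $\delta$ satisfies the hypotheses of Theorem~\ref{thm:lower}. Hence $R_{P_0}(q)\ge(\theta^{-2}-o(1))K/(2n)$, which contradicts Proposition~\ref{prop:qm}.
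\end{proof}

\subsection*{Exact optimality among monotone systems}
Call a system \emph{monotone} if $G$ is a non-random function of the unordered calibration scores, and raising one of these scores never increases $G(u)$ at any $u$. Quantile matching and linear interpolation of the conformal levels are examples.

\begin{theorem}\label{thm:monotone}
For every $n$ and $\delta\ge1/n$, taut quantile matching is monotone, and every monotone $\delta$-calibrated system is $\eps$-faithful. Consequently, the minimum of $R(q)$ over monotone $\delta$-calibrated systems is exactly $\rho_n(\delta)$.
\end{theorem}
\begin{proof}
Let $\hat G_1$ and $\hat G_2$ be the strings for ordered scores $(t_i)$ and $(t'_i)$ with $t_i\le t'_i$. Suppose that $\hat G_2-\hat G_1$ has a positive maximum, and let $u$ be its rightmost maximizer. At $u$, either the slope of $\hat G_2$ decreases or that of $\hat G_1$ increases. By Lemma~\ref{lem:string}(a), in the first case $u=t'_i$ for some $i$, and $\hat G_2(u)=i/n-\eps\le\hat G_1(t_i)\le\hat G_1(u)$. In the second case $u=t_i$, and $\hat G_1(u)=i/n+\eps\ge\hat G_2(t'_i)\ge\hat G_2(u)$. Both are contradictions, so the string is monotone.

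Now take any monotone $\delta$-calibrated system and scores $u_1<\dots<u_n$. Let $G_i$ be its output when $u_i$ is held out, and put $p_i=G_i(u_i)$. Then $p_i\le G_i(u_{i+1})\le G_{i+1}(u_{i+1})=p_{i+1}$. Present these scores in uniformly random order, at a fixed feature. The data are exchangeable, and $\prob(\mathrm{PIT}\le p_i)\ge i/n$ while $\prob(\mathrm{PIT}<p_i)\le(i-1)/n$. Calibration forces $i/n-\delta\le p_i\le(i-1)/n+\delta$.

Thus, for every calibration set, $i/n-\delta\le G(u)\le(i-1)/n+\delta$ on $(t_{i-1},t_i)$. Letting $u$ tend to $t_i$ from each side gives $|G(t_i)-i/n|\le\eps$. By Lemma~\ref{lem:string}(c) and \eqref{eq:null}, $R(q)\ge R_{P_0}(q)\ge\rho_n(\delta)$. Theorem~\ref{thm:finite} gives equality for the string.
\end{proof}

\subsection*{Smaller tolerances}
Below $n^{-2/3}$, a randomized system can beat the string in total variation.

\begin{proposition}\label{prop:shift}
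There is a $(3/n)$-calibrated system with $\E|g(U_n)-1|=O(n^{-1/3})$ under $P_0$. Hence \eqref{eq:convex} fails when $3/n\le\delta=o(n^{-2/3})$.
\end{proposition}
\begin{proof}
Let $h=n^{-1/3}$, and let $\tau\sim\mathrm{Unif}[-h,h]$ be an independent seed with distribution function $F_\tau$. Put $H(u)=N^{-1}\sum_{i\le N}F_\tau(u-U_i)$. Set $G(u)=H(u+\tau)$ on $[t_1,t_N]$, and extend $G$ linearly to $G(0)=0$ and $G(1)=1$.

Define $H^+$ like $H$, but with all $n$ scores. Given the unordered scores, $U_n+\tau$ has the continuous distribution function $H^+$, so $H^+(U_n+\tau)$ is uniform. Since $|H-H^+|\le1/n$ and $\prob(U_n\notin[t_1,t_N])=2/n$, the system is $(3/n)$-calibrated.

The linear extension does not increase the $L^1$ error, so $\|g-1\|_1\le\int_\R|H'(u+\tau)-\mathbf 1_{[0,1]}(u)|\,du$. Under $P_0$, the shift and the smoothing bias each contribute at most $2h$ to this integral. As $\operatorname{Var}H'(u)\le1/(2hN)$, the fluctuation contributes at most $(1+2h)(2hN)^{-1/2}$ in expectation. For the last claim take $\varphi(z)=|z|$.
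\end{proof}

Outside the range $n^{-2/3}\ll\delta\ll n^{-1/2}$, we therefore claim optimality only among monotone systems.

\section{Numerical values of the bounds}\label{sec:numbers}
Table~\ref{tab} evaluates Corollary~\ref{cor:compare} for $K=100$ and the three calibration sizes used by \citet{tudor}. The entries come from the formulas; no simulation is involved. At $\delta_K$ the comparison of regrets holds in finite samples. In the last column the calibration guarantee still holds in finite samples, but the comparison of regrets is asymptotic.

\begin{table}[ht]
\centering
\caption{Guaranteed PIT deviation at the regret of quantile matching with $K=100$ levels.}\label{tab}
\begin{tabular}{rccc}
\toprule
$N$ & $1/K+1/n$ & $\delta_K$ & $\pi/\sqrt{24Kn}$\\
\midrule
$1{,}000$ & $1.10\times10^{-2}$ & $1.10\times10^{-2}$ & $2.03\times10^{-3}$\\
$10{,}000$ & $1.01\times10^{-2}$ & $3.40\times10^{-3}$ & $6.41\times10^{-4}$\\
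$275{,}043$ & $1.00\times10^{-2}$ & $5.87\times10^{-4}$ & $1.22\times10^{-4}$\\
\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Proofs for the play operator and the stable tests}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:play}]
Note that $|d_i|\le|W_i|$, and that $d_i\ne0$ implies $e_i=\beta\operatorname{sgn}d_i$.

(a) Put $\phi_{M+1}=0$. Going backwards, put $\phi_i=\operatorname{sgn}d_i$ if $d_i\ne0$, and $\phi_i=\phi_{i+1}$ otherwise. Since $W_i=d_i+e_i-e_{i-1}$,
\[
\sum_{i=1}^M\phi_iW_i=T_\beta+\sum_{i=1}^M(\phi_i-\phi_{i+1})e_i .
\]
If $\phi_i\ne\phi_{i+1}$, then $|\phi_i|=1$ and $e_i=\beta\phi_i$, so $(\phi_i-\phi_{i+1})e_i=\beta|\phi_i-\phi_{i+1}|$.

(b) The choice $e'_i=e_i$ for $i<M$ gives the upper bound. For any admissible $e'$, with $\phi$ as in (a),
\[
\sum_{i=1}^M|W_i-(e'_i-e'_{i-1})|\ge\sum_{i=1}^M\phi_iW_i-\sum_{i=1}^M(\phi_i-\phi_{i+1})e'_i\ge T_\beta .
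\]

(c) By scaling, assume $\beta=1$. Choose a compactly supported $A\in C^3(\R)$ such that, on $[-1,1]$,
\[
A'(z)=\frac{e^{2az}-\cosh2a}{\sinh2a},
\]
with $A'(z)=z$ if $a=0$. Then $A'(\pm1)=\pm1$, and $\frac12A''-aA'=m(a)$ on $[-1,1]$. Since $W_i$ is independent of $e_{i-1}$, Taylor's formula gives, uniformly in $i$,
\[
\E[A(e_{i-1}+W_i)-A(e_{i-1})]=v\,(m(a)+o(1)).
\]
Also $A(e_{i-1}+W_i)-A(e_i)=A(e_i+d_i)-A(e_i)=|d_i|+O(d_i^2)$. Summing over $i$ and using that $A$ is bounded,
\[
\E T_1+O\Bigl(\E\sum_id_i^2\Bigr)=Mv\,(m(a)+o(1))+O(1).
\]
For fixed $\eta>0$ we have $d_i^2\le\eta|d_i|+|W_i|^3/\eta$, so $\E\sum_id_i^2\le\eta\,\E T_1+o(Mv)$. Divide by $Mv$, pass to the limit, and then let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
The hypotheses say that $n/r^3\to0$ and $n/r^2\to\infty$. In particular $c>0$ for large $n$. Put
\[
\gamma=\Bigl(\frac n{r^3}\Bigr)^{1/4},\qquad M=\Bigl\lceil\frac n{\gamma r^2}\Bigr\rceil,\qquad b=\frac nM,\qquad\lambda=\frac\gamma{Mr}.
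\]
Then $\gamma\to0$, $M\to\infty$ and $b\sim\gamma r^2\to\infty$.

For $\phi\in[-1,1]^{M+1}$, let $\psi^\phi$ be the linear interpolant of the values $\phi_j$ at the points $(j-1)/M$. Then $V(\psi^\phi)=\sum_{j=1}^M|\phi_{j+1}-\phi_j|$. Also $\psi^\phi(u)=\langle\phi,\chi(u)\rangle$, where the vector $\chi(u)$ of hat functions is $\sqrt2M$-Lipschitz in the Euclidean norm. Let $\phi(\bu)$ be the unique maximizer over $[-1,1]^{M+1}$ of the $\lambda$-strongly concave function
\[
\phi\longmapsto\cD_c(\psi^\phi;\bu)-\frac\lambda2\|\phi\|_2^2,
\]
and set $\psi_\bu=\psi^{\phi(\bu)}$. This family is invariant under permutations of $\bu$.

\smallskip\noindent\emph{Step 1: stability.}
Let $\bu$ and $\bu'$ differ only in coordinate $i$, and let $\phi$ and $\phi'$ be the maximizers. Adding the strong concavity inequalities at the two maximizers gives
\[
\lambda\|\phi-\phi'\|_2^2\le\frac1n\langle\phi-\phi',\chi(u_i)-\chi(u'_i)\rangle\le\frac{\sqrt2M}{n}\,|u_i-u'_i|\,\|\phi-\phi'\|_2 .
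\]
Since $\|\psi^\phi-\psi^{\phi'}\|_\infty\le\|\phi-\phi'\|_2$, the test is $L_n$-stable with
\[
L_n=\frac{\sqrt2M}{n\lambda}=\frac{\sqrt2M^2r}{n\gamma}\sim\frac{\sqrt2\,n}{\gamma^3r^3}=\sqrt2\,\gamma\longrightarrow0 .
\]

\smallskip\noindent\emph{Step 2: removing the penalty and Poissonizing.}
The penalty is at most $\lambda M=\gamma/r$. Therefore $\cD_c(\psi_\bU;\bU)\ge\max_\phi\cD_c(\psi^\phi;\bU)-\gamma/r$. Extend $\bU$ to an infinite sequence of independent uniform variables, and let $n'\sim\mathrm{Poisson}(n)$ be independent of it. Summing up to $n'$ instead of $n$ in $\cD_c$ changes the maximum by at most $|n'-n|/n$, whose mean is at most $n^{-1/2}=o(1/r)$.

Let $\mu$ be the counting measure of $U_1,\dots,U_{n'}$ minus $cn$ times Lebesgue measure. It remains to prove that
\begin{equation}\label{eq:goal}
\E\max_\phi\Bigl\{\int\psi^\phi\,d\mu-c\,r\,V(\psi^\phi)\Bigr\}\ge\frac nr\,(m(a)-o(1)).
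\end{equation}

\smallskip\noindent\emph{Step 3: reduction to a random walk.}
For the cells $C_j=((j-1)/M,j/M]$, put $W_j=\mu(C_j)$ and $W'_j=\int_{C_j}(Mu-j+1)\,d\mu(u)$. Then
\[
\int\psi^\phi\,d\mu=\sum_{j=1}^M\phi_jW_j+\sum_{j=1}^M(\phi_{j+1}-\phi_j)W'_j .
\]
The $W_j$ are independent and identically distributed, with mean $-ab/r$ and variance $b$. Both $W_j$ and $W'_j$ are shifted compound Poisson variables with rate $b$ and jumps in $[0,1]$. Their fourth central moments are at most $3b^2+b$, and their means are $O(b/r)=o(\sqrt b)$. Hence $\E|W_j|^3+\E|W'_j|^3=O(b^{3/2})$.

Put $\eta=\gamma^{1/8}$ and $\beta=(c+\eta)r\sim r$. Distinguishing whether $|W'_j|\le\eta r$, we have
\[
|\phi_{j+1}-\phi_j|\,|W'_j|\le\eta r\,|\phi_{j+1}-\phi_j|+\frac{2|W'_j|^3}{(\eta r)^2}.
\]
With $\phi$ from Lemma~\ref{lem:play}(a), the maximum in \eqref{eq:goal} is therefore at least
\[
T_\beta-\frac2{(\eta r)^2}\sum_{j=1}^M|W'_j|^3 .
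\]
The subtracted term has mean $O(n\sqrt b/(\eta r)^2)=O(\gamma^{1/4}n/r)$. Lemma~\ref{lem:play}(c) applies with $v=b/r^2\to0$, since $Mv=n/r^2\to\infty$ and $\E|W_1/\beta|^3=O(v^{3/2})$. It gives $\E T_\beta=(n/r)(m(a)+o(1))$, which proves \eqref{eq:goal}.
\end{proof}

\end{document}
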